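# The optimal convergence factor of the scalar fractional order gradient method: an area approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast, and for which orders, the scalar fractional order gradient method (FOGM) $t_{k+1}=t_k-\rho f'(t_k)|t_k-t_{k-1}|^{1-\alpha}$ can converge. For every unimodal function and every predetermined step size schedule, the initial pairs that give a convergence factor below $|\alpha-1|/2$ form a null set. For $\alpha\ge3$, so do the pairs that give convergence to the minimizer at all. Both limits are sharp for $\alpha>1$. For each $1<\alpha<3$ we construct a convex function with Lipschitz continuous gradient on which a constant step size attains the factor $(\alpha-1)/2$ from a set of initial pairs of positive measure. The range of possible orders therefore ends at three, beyond the customary value two. For orders slightly above two, we also exhibit a power function on which almost every initial pair gives linear convergence. For $\alpha<2$ the lower bound extends to the componentwise vector method under a nondegeneracy condition.

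## I. Introduction

Fractional derivatives give the gradient method (GM) a new parameter, the order of differentiation. If the lower terminal of the Caputo derivative follows the iterates and only the leading term is kept, the step size gets multiplied by a power of the previous displacement. The resulting FOGM is as cheap as GM, and the hope is that a suitable order makes it faster near the minimizer.

The method was developed in [1], [2] for $0<\alpha<2$. In [1], Chen, Wei and Wang study its robustness to the step size and its failure to converge exactly on strongly convex functions when $\alpha>1$. They relate the admissible order to the flatness of the function through $p$-order strong convexity, and they compare convergence rates qualitatively. Further variants are designed in [3]. Linear rates on smooth strongly convex functions are obtained in [4], by keeping the effective step size between two positive constants, and in [5], by choosing the terminal from the current gradient. These are upper bounds for modified methods. To our knowledge, neither the best rate of the original iteration nor the largest order at which it can converge has been determined.

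We answer both questions. Over scalar convex functions with Lipschitz continuous gradient and a unique minimizer, and ignoring null sets of initial pairs, the best convergence factor is

$$
r^*(\alpha)=\begin{cases}1,&0<\alpha<1,\\ (\alpha-1)/2,&1\le\alpha<3,\end{cases}\tag{1}
$$

and convergence is impossible for $\alpha\ge3$. The lower bound holds for each individual function. Hence no matching of the order $\alpha\neq1$ to the function, and no predetermined tuning of the step sizes, makes FOGM superlinear on a set of positive measure.

The reason is that one step multiplies area, in suitable coordinates, by exactly $|\alpha-1|$, while it merges at most two states. The main work is to build a convex function on which states do merge at nearly every step.

Several ideas have precedents. Volume counting underlies the data rate theorems of control [6]. Convergence factors of search algorithms are related to entropy in [7], and the essential best rate of exact line search is studied in [8]. Raising the previous step to a power also occurs in robust adaptive quantization [9].

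Section II fixes the notation. Section III proves the lower bounds, and Section IV shows that they are attained. Section V treats $p$-order strong convexity and the vector case. Section VI gives three analytical examples, and Section VII concludes.

## II. Preliminaries and the FOGM

The minimizer is placed at the origin throughout.

**Definition 1.** A differentiable function $f:\mathbb R\to\mathbb R$ is *unimodal* if $tf'(t)>0$ for all $t\ne0$.

Every differentiable convex function with unique minimizer $0$ is unimodal. Given $\alpha>0$, predetermined step sizes $\rho_k>0$ and an initial pair $t_{-1}\ne t_0$, FOGM is

$$
t_{k+1}=t_k-\rho_k f'(t_k)\,|t_k-t_{k-1}|^{1-\alpha}.\tag{2}
$$

The method of [1] has $\rho_k=\rho$. A trajectory stops if it reaches $0$, and it is called *convergent* if it tends to $0$.

**Definition 2.** The *convergence factor* of a convergent trajectory is $\limsup_k|t_k|^{1/k}$, taken as $0$ if it stops. The *optimal factor* $r^*(\alpha)$ is the infimum of the numbers $r$ with the following property. For some convex unimodal $f$ with Lipschitz continuous gradient and some constant step size, a set of initial pairs of positive measure gives convergence with factor at most $r$.

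Put

$$
\beta=\alpha-1,\qquad d_k=|t_k-t_{k-1}|,\qquad u_k=\ln d_k,\qquad \omega_k=(t_k,u_k).
$$

For unimodal $f$, iteration (2) becomes

$$
u_{k+1}=-\beta u_k+\ln\big(\rho_k|f'(t_k)|\big),\qquad t_{k+1}=t_k-\operatorname{sgn}(t_k)\,e^{u_{k+1}}.\tag{3}
$$

Null sets of initial pairs correspond to null sets of initial states $\omega_0$. We write $|S|$ for the Lebesgue measure of a set $S$.

## III. Limitation analysis of FOGM

In this section $f$ is unimodal, $\alpha\ne1$, and the schedule $(\rho_k)$ is arbitrary. Define

$$
A=\{(t,u):|t|<e^u\},\qquad N_k=\#\{1\le j\le k:\omega_j\in A\}.
$$

**Lemma 1.** *For every Borel set $S\subset\mathbb R^2$,*

$$
\int 2^{-N_k}\,\mathbf 1_S(\omega_k)\,\mathrm d\omega_0=|\beta|^{-k}|S|,\tag{4}
$$

*where trajectories that stop before time $k$ contribute zero. In particular,*

$$
|\{\omega_0:\omega_k\in S\}|\le(2/|\beta|)^k|S|.\tag{5}
$$

*If the signs of $t_0,\dots,t_{k-1}$ are prescribed, the factor $2^k$ in (5) can be dropped. The same statements hold with $f'$ replaced by any Borel function that has the sign of $t$.*

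*Proof.* The first update in (3) is affine with slope $-\beta$ on each vertical line. The second is a translation on each horizontal half-line. By Tonelli's theorem, one step therefore multiplies area by $|\beta|$ on each of the half-planes $t>0$ and $t<0$.

These half-planes are mapped bijectively onto $\{t>-e^u\}$ and $\{t<e^u\}$. The two images cover the plane and intersect in $A$. Thus the map $\Phi$ of one step satisfies

$$
\int\chi\circ\Phi=|\beta|^{-1}\int 2^{\mathbf 1_A}\chi
$$

for every Borel $\chi\ge0$. Applying this to $2^{-\mathbf 1_A}\chi$ and using induction gives (4). Inequality (5) follows from $N_k\le k$. When the signs are prescribed, only one injective branch is used at each step. ∎

Taking $S=\{t=0\}$ shows that almost no trajectory stops. Such trajectories are discarded from now on.

**Lemma 2.** *Let $E$ be a Borel set of initial states with convergent trajectories. Suppose that, for some $C,q>0$,*

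$$
|\{\omega_0\in E:\omega_k\in S\}|\le Cq^{-k}|S|\tag{6}
$$

*for all $k$ and all Borel $S$. Then $\liminf_k|t_k|^{1/k}\ge\min\{q,1\}$ almost everywhere on $E$. If $q>1$, then $E$ is null.*

*Proof.* Convergent trajectories are bounded, so we may assume $|t_k|,d_k\le R$ on $E$.

Fix $0<r<\min\{q,1\}$ and suppose that $\liminf|t_k|^{1/k}<r$. The positive sequence $|t_k|r^{-k}$ then has infinitely many record minima below $1$. At each of them $|t_k|\le r^k$ and $d_k\ge|t_{k-1}|-|t_k|\ge(r^{-1}-1)|t_k|$. Hence $\omega_k$ lies infinitely often in

$$
S_k=\{(t,u):|t|\le r^k,\ (r^{-1}-1)|t|\le e^u\le R\}.
$$

Integrating first in $u$ gives $|S_k|=O(kr^k)$. By (6) and the Borel–Cantelli lemma, these trajectories form a null set. This proves the first claim.

Now let $q>1$. The rectangle $\{|t|\le R,\ -k\le u\le\ln R\}$ has area $O(k)$. By (6) and Borel–Cantelli, almost every trajectory from $E$ has $d_k<e^{-k}$ for all large $k$. Then $|t_k|=O(e^{-k})$, which by the first claim happens only on a null set. ∎

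### A. Convergence capability of FOGM

**Theorem 1.** *If $f$ is unimodal and $\alpha\ge3$, the initial pairs with convergent trajectories form a null set.*

*Proof.* Case 1: $\alpha>3$. By (5), Lemma 2 applies with $q=\beta/2>1$.

Case 2: $\alpha=3$, so $\beta=2$. It suffices to treat a set $E$ of finite area whose trajectories converge and satisfy $d_k\le R$. The set $A\cap\{e^u\le\varepsilon\}$ has area $2\varepsilon$, so (5) gives

$$
|\{\omega_0\in E:\omega_k\in A\}|\le2\varepsilon+|\{\omega_0\in E:d_k>\varepsilon\}|.
$$

The last term tends to zero for every $\varepsilon>0$, and hence so does the left side. It follows that $\int_E N_k/k\to0$. By Fatou's lemma, $\liminf N_k/k=0$ almost everywhere on $E$.

On the other hand, (4) gives

$$
|\{\omega_0\in E:\omega_k\in A,\ N_k\le k/2+1\}|\le4R\,2^{-k/2},
$$

which is summable. So for almost every trajectory and all large $k$, the inequality $N_k\le k/2$ forces $\omega_{k+1}\notin A$, and then $N_{k+1}=N_k\le(k+1)/2$. Since $N_k\le k/2$ holds for arbitrarily large $k$, the sequence $N_k$ is eventually constant.

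On the part of $E$ where $\sup_kN_k\le n$, identity (4) yields (6) with $C=2^n$ and $q=2$. Each such part is null by Lemma 2. ∎

**Corollary 1.** *If $f$ is unimodal, $f'$ is continuous, $\alpha>3$ and the step size is constant, then almost every trajectory is unbounded.*

*Proof.* The rectangle argument in Lemma 2 uses only boundedness. So almost every bounded trajectory has $d_k<e^{-k}$ eventually, and therefore has a limit. This limit is $0$, because $\rho|f'(t_k)|=d_{k+1}d_k^\beta\to0$. Now apply Theorem 1. ∎

### B. Convergence rate of FOGM

**Theorem 2.** *Let $f$ be unimodal, $0<\alpha<3$ and $\alpha\ne1$. Outside a null set of initial pairs, every convergent trajectory satisfies*

$$
\liminf_{k\to\infty}|t_k|^{1/k}\ge\frac{|\alpha-1|}{2}.
$$

*If the sequence $\operatorname{sgn}(t_k)$ is eventually periodic, the bound improves to $|\alpha-1|$ for $\alpha\le2$. For $\alpha>2$, the convergent trajectories with eventually periodic signs form a null set.*

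*Proof.* The first claim follows from (5) and Lemma 2. There are only countably many eventually periodic sign sequences, and for each of them Lemma 1 gives (6) with $q=|\beta|$. ∎

**Remark 1.** One-sided convergence and regular oscillation both have periodic signs. To beat the factor $|\alpha-1|$, or to converge with $\alpha>2$, a typical trajectory must cross the minimizer in an aperiodic pattern.

## IV. An optimal function for FOGM

Fix $1<\alpha<3$ and take $\rho=1$. We seek a gradient of the form $\operatorname{sgn}(t)g(|t|)$ with $g$ nondecreasing. In terms of $x=|t|$, one step is

$$
d'=g(x)\,d^{-\beta},\qquad x'=|x-d'|.\tag{7}
$$

This recursion is preserved when $(x,d)$ is multiplied by $s>0$ and $g$ is replaced by $s^\alpha g(\cdot/s)$.

We first build a tree of merging trajectories that is compatible with a monotone $g$. We then use it to map a small box of states into a much smaller box. Repeating this at successive scales gives a discontinuous $g$, whose jumps are removed at the end.

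Set

$$
(b,\lambda,z)=\begin{cases}(0,\ 3,\ 2),&1<\alpha\le2,\\ (1,\ 1+\sqrt2,\ \sqrt2),&2<\alpha<3.\end{cases}
$$

In both cases

$$
z+1=\lambda,\qquad z-1=\lambda^{-b},\qquad 1+b<\alpha.\tag{8}
$$

Let $m\ge3$. A *leaf* is a word made of $2m$ plus signs, then $m$ blocks each containing $m$ plus signs and $m$ minus signs in any order, and then $2m$ plus signs. The length and the number of leaves are

$$
T=2m^2+4m,\qquad M=\binom{2m}{m}^{m}.
$$

A *node* is a prefix of a leaf, and the empty word $\emptyset$ is the root. The parent $\bar v$ of a node $v\neq\emptyset$ is obtained by deleting its last sign. The *level* $j(v)$ is the number of plus signs in $v$ minus $b$ times the number of minus signs.

The root has level $0$, the leaves have level $J=4m+(1-b)m^2$, and all other nodes have levels strictly in between. A node ending in a minus sign has level at least $m\ge3$.

**Lemma 3.** *There are distinct numbers $x_v$ and positive numbers $D_v$, indexed by the nodes, with*

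$$
x_\emptyset=1,\qquad D_\emptyset=z,\qquad x_{v\pm}=D_v\pm x_v,\tag{9}
$$

*and with the following properties, where $G_v=D_{\bar v}D_v^\beta$ for $v\ne\emptyset$.*

1. *For $v\ne\emptyset$, both $x_v$ and $D_v$ lie in $(2,2\lambda^J]$, and $G_v>z^\alpha$.*
2. *For $v,v'\ne\emptyset$, $x_v<x_{v'}$ implies $G_v<G_{v'}$.*
3. *The leaves have larger $x_v$ than all other nodes. For two leaves, $x_v<x_{v'}$ implies $D_{\bar v}<D_{\bar v'}$.*

*Proof.* Let $\epsilon=3^{-T}$ and let $\tau>0$ be small. Write $\xi_v=x_v-\lambda^{j(v)}$, and define the numbers recursively by (9) and

$$
D_v=z\lambda^{j(v)}+(1+\epsilon)\xi_v-\tau\qquad(v\ne\emptyset).\tag{10}
$$

By (8), $\xi_+=0$, and for $v\ne\emptyset$,

$$
\xi_{v+}=(2+\epsilon)\xi_v-\tau,\qquad \xi_{v-}=\epsilon\xi_v-\tau.\tag{11}
$$

By induction, a node of length $l$ satisfies $-3^l\tau\le\xi_v\le0$, and $\xi_v\le-\tau$ if $l\ge2$. Consequently nodes ending in $-$ have $\xi_v\ge-2\tau$, whereas nodes of length at least three ending in $+$ have $\xi_v\le-3\tau$. On any level that contains both kinds, the nodes ending in $+$ therefore lie to the left of those ending in $-$.

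As $\tau\to0$, a node of level $j\geq1$ has $x_v\to\lambda^j$, $D_v\to z\lambda^j$, and

$$
G_v\to\begin{cases}z^\alpha\lambda^{\alpha j-1},&v\text{ ends in }+,\\ z^\alpha\lambda^{\alpha j+b},&v\text{ ends in }-.\end{cases}
$$

By (8), $0<\alpha j-1<\alpha j+b<\alpha(j+1)-1$. For small $\tau$ this proves property 1 and the first part of property 3. It also proves distinctness and property 2 for any two nodes that differ in level or in last sign.

Finally, take two distinct nodes with the same level and the same last sign. Their parents are distinct and have equal levels, so neither parent is the root. By induction on the lengths, the parents have distinct positions. The maps (11) are strictly increasing, so the two nodes have distinct positions, in the same order as their parents. By (10), $D_v$ increases with $x_v$ on each level. Both factors of $G_v$ therefore follow this order, which completes properties 2 and 3. ∎

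Put

$$
\kappa=24\beta^T,\qquad Q=Q_m=6\kappa/M.
$$

Since $4^m/(2m+1)\le\binom{2m}{m}\le4^m$,

$$
\ln Q_m=2m^2\ln(\beta/2)+O(m\ln m),\qquad \frac{\ln Q_m}{T+2}\to\ln\frac\beta2.\tag{12}
$$

Moreover $Q_m\lambda^J\to0$. For $b=0$ this follows from $3\beta^2/4<1$, and for $b=1$ from $J=4m$ and $\beta<2$. Choose $m_0\ge3$ so that $Q_m\lambda^J<1/10$ for all $m\ge m_0$. For these $m$, all the numbers $Qx_v$ and $QD_v$ are below $1/5$. Define the box

$$
B(w)=\{(x,d):|x-1|\le w,\ |\ln(d/z)|\le w^2\}.
$$

**Lemma 4.** *For each $m\ge m_0$ there is $w_m>0$ with the following property. For every $0<w\le w_m$, there is a nondecreasing function $g:(2Q,2]\to[z^\alpha Q^\alpha,z^\alpha]$ for which $T+2$ steps of (7) map $B(w)$ into $Q\,B(w/2)$. Before each of these steps, $2Q<x\le2$ and $Q\le d\le3$.*

*Proof.* Fix $m$ and take $w$ sufficiently small. Constants in $O(\cdot)$ may depend on $m$ and $\alpha$.

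Let $v_1,\dots,v_M$ be the leaves in increasing order of position, and put $y_i=Qx_{v_i}$. Split $I=[\tfrac14-2\kappa w,\tfrac14+2\kappa w)$ from left to right into equal intervals $I_1,\dots,I_M$ with midpoints $c_i$. Put

$$
a(x)=x+\tfrac14+\kappa(x-1),\qquad h(x)=1+x+(x-\tfrac14)/\kappa,
$$

and prescribe

$$
g(x)=\begin{cases}
z^\beta a(x),&|x-1|\le w,\\
(c_i+y_i)\,h(x)^\beta,&x\in I_i,\\
QD_{\bar v_i}(c_i+y_i)^\beta,&|x-y_i|\le Qw,\\
Q^\alpha G_v,&|x-Qx_v|\le Qw,\ v\text{ neither the root nor a leaf}.
\end{cases}\tag{13}
$$

*Monotonicity.* The intervals in (13) are disjoint subsets of $(2Q,2]$, and the four rows are listed from right to left. By Lemma 3, $g$ is nondecreasing within each row.

As $w\to0$, the values in the first row tend to $\frac54z^\beta\in(1,z^\alpha)$. Those in the second row tend to $(\frac14+y_i)(\frac54)^\beta\in(\frac14,1)$. Those in the third row are below $\frac15$, and they exceed $Q^\alpha G_{v_i}$ because $c_i+y_i>\frac15>QD_{v_i}$. By Lemma 3 they therefore exceed all values in the fourth row, which in turn exceed $z^\alpha Q^\alpha$. Thus (13) extends to a nondecreasing function with the stated range.

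*The first step.* Let $(x,d)\in B(w)$. Since $a(x)\to\frac54$ and $\frac54\beta<3$, we have $d_1=a(x)+\sigma$ with $|\sigma|\le3w^2$. Hence

$$
x_1=d_1-x=\tfrac14+\kappa(x-1)+\sigma\in I,\qquad h(x_1)=d_1+\sigma/\kappa.
$$

Both $d_1$ and $h(x_1)$ exceed $1$, so $|\ln(h(x_1)/d_1)|\le3w^2/\kappa$.

*The second step.* If $x_1\in I_i$, then $d_2=(c_i+y_i)e^\eta$ with $|\eta|\le6w^2/\kappa$. Since $|x_1-c_i|\le2\kappa w/M=Qw/3$,

$$
|x_2-y_i|\le Qw/3+O(w^2).
$$

*The remaining $T$ steps.* The trajectory now follows the tree from $v_i$ to the root. Indeed, suppose that $x$ is within $Qw$ of $Qx_v$, where $v$ is the current node, and let $\eta$ be the current logarithmic error in $d$. The last two rows of (13) give

$$
d'=QD_{\bar v}\,e^{-\beta\eta}.
$$

By (9), $|x_v-D_{\bar v}|=x_{\bar v}$, and therefore

$$
|x'-Qx_{\bar v}|\le|x-Qx_v|+|d'-QD_{\bar v}|\le|x-Qx_v|+O(w^2).
$$

The position error stays below $Qw/3+O(w^2)\le Qw/2$, so the argument continues up to the root. There

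$$
|x-Q|\le Qw/2,\qquad |\ln(d/(Qz))|\le6\beta^Tw^2/\kappa=(w/2)^2.
$$

Before each step, $d$ is close to one of $z$, $\frac54$, $\frac14+y_i$ or $QD_v$, so it lies in $[Q,3]$. ∎

**Theorem 3.** *Let $1<\alpha<3$ and $\rho,\mu>0$. There is a convex unimodal function with $\mu$-Lipschitz continuous gradient on which FOGM with constant step size $\rho$ satisfies*

$$
\lim_{k\to\infty}|t_k|^{1/k}=\frac{\alpha-1}{2}
$$

*for a set of initial pairs of positive measure.*

*Proof.* It suffices to treat $\rho=1$ with some finite Lipschitz constant. Indeed, dividing $f$ by $\rho$ adjusts the step size, and the scaling described after (7) multiplies the Lipschitz constant by $s^\beta$.

*Joining the scales.* For $\ell\ge0$ put $w(\ell)=2^{-\ell}w_{m_0}$. Let $m(\ell)$ be the largest integer $m\in[m_0,m_0+\ell^{1/3}]$ with $w(\ell)\le w_m$. Then $m(\ell)\to\infty$. Let $g_\ell$ be the function of Lemma 4 for $m(\ell)$ and $w(\ell)$. Define

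$$
s_0=1,\qquad s_{\ell+1}=Q_{m(\ell)}s_\ell,\qquad g(x)=s_\ell^\alpha\, g_\ell(x/s_\ell)\quad\text{on }(2s_{\ell+1},2s_\ell].
$$

Put $g(0)=0$, and $g(x)=z^\alpha$ for $x>2$. On the $\ell$th interval $g$ takes values in $[z^\alpha s_{\ell+1}^\alpha,z^\alpha s_\ell^\alpha]$, so $g$ is nondecreasing on $[0,\infty)$.

Let $k_\ell$ be the total number of steps in the first $\ell$ applications of Lemma 4. A trajectory from $B=B(w(0))$ lies in $s_\ell B(w(\ell))$ at time $k_\ell$. For $k_\ell\le k<k_{\ell+1}$ it satisfies $x_k,d_k\in[s_{\ell+1},3s_\ell]$.

By (12), $k_\ell^{-1}\ln s_\ell\to\ln(\beta/2)$. Also $k_{\ell+1}/k_\ell\to1$, because $k_\ell\ge\ell$ and $k_{\ell+1}-k_\ell=O(\ell^{2/3})$. Hence

$$
x_k^{1/k}\to\beta/2,\qquad d_k^{1/k}\to\beta/2\qquad\text{uniformly on }B.\tag{14}
$$

*Removing the jumps.* For $L>0$ take the classical Lipschitz envelope

$$
g_L(x)=\inf_{y\ge0}\big\{g(y)+L\max(x-y,0)\big\}.
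$$

It is nondecreasing and $L$-Lipschitz, and

$$
\min\{g(x/2),Lx/2\}\le g_L(x)\le g(x).\tag{15}
$$

Thus $f(t)=\int_0^{|t|}g_L$ is convex and unimodal, with $L$-Lipschitz continuous gradient.

Let $Z=\{g_L<g\}$. For $x'>x$, splitting the infimum at $y=x$ gives

$$
g_L(x')\ge\min\{g_L(x)+L(x'-x),\,g(x)\}.
$$

So $g_L$ has right derivative $L$ at every point of $Z$. Integration gives $L\,|Z\cap[0,x]|\le g(x)$, and consequently

$$
|Z\cap\{g\le\Gamma\}|\le\Gamma/L\qquad\text{for every }\Gamma>0.\tag{16}
$$

Since $\alpha>1$, we can choose $q$ with $(\beta/2)^\alpha<q<\beta/2$. By (14), there is a constant $C$ such that all trajectories of $g$ from $B$ satisfy

$$
g(x_k)=d_{k+1}d_k^\beta\le Cq^k,\qquad |u_k|\le C(k+1).
$$

If such a trajectory has $x_k\in Z$, then by (16) its state $\omega_k$ lies in a fixed set of area at most $4C^2(k+1)q^k/L$. Apply (5) to the Borel function $\operatorname{sgn}(t)g(|t|)$. The initial states from $B$ whose trajectories ever meet $Z$ have area at most

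$$
\frac{4C^2}{L}\sum_{k\ge0}(k+1)\Big(\frac{2q}{\beta}\Big)^k=O(1/L).
$$

For large $L$, a set of positive area therefore avoids $Z$ forever. Its trajectories are also trajectories of FOGM on $f$, and they satisfy (14). ∎

**Corollary 2.** *The optimal factor is given by (1).*

*Proof.* For $1<\alpha<3$, combine Theorems 2 and 3. For $\alpha=1$, take $f=t^2/2$ and $\rho=1$.

Let $\alpha<1$. If $f'$ is $\mu$-Lipschitz, a convergent trajectory that does not stop has $|t_{k+1}/t_k-1|\le\rho\mu d_k^{1-\alpha}\to0$, so its factor is $1$. Convergence does occur for $f=t^2/2$, $\rho=1$ and $0<t_0<t_{-1}<1$. Here $t_k$ is positive and decreasing, so $d_k\to0$, and a positive limit would force $d_{k+1}/d_k=t_kd_k^{-\alpha}\to\infty$. ∎

## V. Some further discussion

In [1, Theorem 7], $\alpha\le p$ is given as a necessary condition for convergence on a $p$-order strongly convex function. Such a function satisfies $|f'(t)|\ge c|t|^p$. Example 3 below shows that the condition is not necessary for individual trajectories. The results of Section III show that it is necessary outside a null set.

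**Corollary 3.** *Let $f$ be unimodal with $|f'(t)|\ge c|t|^p$ near $0$, where $c,p>0$. Let $\alpha>\max\{p,1\}$ and let the step size be constant. Then every convergent trajectory has factor $0$, and these trajectories form a null set.*

*Proof.* Put $X_k=\sup_{j\ge k}|t_j|$. For large $k$ and $j\ge k$,

$$
\rho c|t_j|^p\le d_{j+1}d_j^\beta\le(2X_{k-1})^\alpha.
$$

Thus $X_k=O(X_{k-1}^{\alpha/p})$, so the factor is $0$. Theorems 1 and 2 give the second claim. ∎

The vector method of [1, Remark 1] applies (2) to each coordinate, with $\partial_if$ in place of $f'$. We stop it if a partial derivative vanishes, and we use the maximum norm.

**Theorem 4.** *Let $0<\alpha<2$, $\alpha\ne1$, and let the step size be constant. Suppose that $f\in C^1(\mathbb R^n)$ and that, for every $R$, there are $C,c>0$ with*

$$
|\{t:\|t\|\le R,\ |\partial_if(t)|\le\varepsilon\}|\le C\varepsilon^c\qquad(1\le i\le n,\ \varepsilon>0).\tag{17}
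$$

*Outside a null set of initial pairs, every convergent trajectory satisfies $\liminf\|t_k\|^{1/k}\ge|\alpha-1|/2$. For $1<\alpha<2$ and every $n$, equality holds on a set of positive measure for some convex function with Lipschitz continuous gradient that satisfies (17).*

*Proof.* Define $u_k$ componentwise. For each of the $2^n$ sign patterns of $\nabla f$, one step is injective and multiplies volume by $|\beta|^n$. So (5) holds with the factor $(2/|\beta|)^{nk}$. By (17), almost no trajectory stops.

Restrict attention to trajectories with $\|t_k\|\le R$ for all $k$. Let $E_K$ be the set of those with $\|u_0\|\le K$ that violate $\|u_k\|\le K(k+1)$ at some time. Put $\theta=1-|\beta|$. If the first violation occurs at time $k+1$, then

$$
\big|\ln(\rho|\partial_if(t_k)|)\big|>\theta K(k+1)
$$

for some $i$. The gradient is bounded on the cube, so for large $K$ this means $\rho|\partial_if(t_k)|<e^{-\theta K(k+1)}$. By (17),

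$$
|E_K|\le C'\sum_{k\ge0}(2/|\beta|)^{nk}\,(2K(k+1))^n\,e^{-c\theta K(k+1)},
$$

which tends to $0$ as $K\to\infty$. Hence almost every bounded trajectory satisfies $\|u_k\|\le K(k+1)$ for some integer $K$ and all $k$.

For $r<|\beta|/2$, the set $\{\|t\|\le r^k,\ \|u\|\le K(k+1)\}$ has volume $O(k^nr^{nk})$. Borel–Cantelli now proves the lower bound.

For equality, sum $n$ copies of the function in Theorem 3, one in each coordinate. In that construction $\ln s_{\ell+1}/\ln s_\ell\to1$, so $g(x)\ge x^3$ for small $x$. Together with (15), this gives (17). ∎

**Remark 2.** By Fubini's theorem, (17) holds if $f$ is strongly convex. More generally, it holds if $f$ is $p$-order strongly convex along coordinate lines, uniformly on bounded sets.

**Remark 3.** The bounds do not extend to the modified FOGM of [1], in which $d_k$ is replaced by $d_k+\delta$. For $\alpha>1$, $f=t^2/2$ and $\rho=\delta^\beta$, that method gives $t_{k+1}=[1-(1+d_k/\delta)^{-\beta}]\,t_k$, which converges superlinearly.

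## VI. Illustrative examples

The examples below show the behavior described above on ordinary power functions.

**Example 1.** Let $1<\alpha<2$ and $f(t)=|t|^{\alpha+1}/(\alpha+1)$. Along a positive decreasing trajectory, the ratios $r_k=t_k/t_{k-1}$ obey

$$
r_{k+1}=1-\rho\Big(\frac{r_k}{1-r_k}\Big)^\beta.
$$

Given $r\in(\beta,1)$, take $\rho=(1-r)^\alpha r^{-\beta}$. Then $r$ is a fixed point with derivative $-\beta/r$, so it is attracting. An open set of initial pairs therefore gives one-sided convergence with factor $r$. Thus the bound $\alpha-1$ for periodic signs in Theorem 2 is also sharp.

**Example 2.** Take the same function with $\rho=1/2$. *There is $\alpha_0>2$ such that, for $2\le\alpha\le\alpha_0$, almost every initial pair gives $|t_k|=O(0.95^k)$.*

To prove this, put $y_k=|t_k|/d_k$. By Lemma 1 we may assume that $y_k$ never equals $0$ or $1$. From (2),

$$
d_{k+1}=\tfrac12|t_k|\,y_k^\beta,\qquad |t_{k+1}|=|t_k|\,\big|1-\tfrac12y_k^\beta\big|,\qquad y_{k+1}=|2y_k^{-\beta}-1|.
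$$

So $y_k$ lies alternately below and above $1$. Consider only the indices with $y=y_k<1$, and put $\psi=(y^\beta/(2-y^\beta))^\beta$. Then

$$
y_{k+2}=|2\psi-1|,\qquad \frac{d_{k+2}}{d_k}=\frac{y(2-y^\beta)}{4\psi}.
$$

The quantity $V_k=d_k(4-y_k^2)(1-y_k)^{1/20}$ therefore satisfies

$$
\frac{V_{k+2}}{V_k}=\frac{y(2-y^\beta)}{4\psi}\cdot\frac{4-(2\psi-1)^2}{4-y^2}\cdot\Big(\frac{2\min\{\psi,1-\psi\}}{1-y}\Big)^{1/20}.\tag{18}
$$

The right side extends continuously to $(y,\beta)\in[0,1]\times[1,1.02]$. Near $y=0$ it is $O(y^{1-19\beta^2/20})$, which tends to zero uniformly. Near $y=1$, the function $\psi$ is smooth and equals $1$ at $y=1$.

At $\beta=1$, the first two factors in (18) have product $(6-5y)/(4(2-y))\le3/4$, and the third is at most $4^{1/20}$. Since $\frac34\cdot4^{1/20}<0.81$, uniform continuity bounds (18) by $0.81$ for all $\beta\ge1$ close to $1$. Hence $V_k\le C\,0.9^k$ for some integer $C$ that depends on the trajectory.

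If $d_k\ge0.95^k$, the state must then lie in

$$
\big\{d\ge0.95^k,\ \ 0\le1-|t|/d\le(C\,0.9^k/d)^{20}\big\}.
$$

In the coordinates $(t,\ln d)$ this set has area $O(0.9^{20k}\,0.95^{-19k})=O(3^{-k})$. By (5) and Borel–Cantelli, almost every trajectory enters these sets only finitely often. At all later indices under consideration, $|t_{k+1}|\le|t_k|\le d_k<0.95^k$. This proves the claim.

**Example 3.** Let $1<p<\alpha$, $f(t)=|t|^{p+1}/(p+1)$ and $\rho=1$. *There is a convergent trajectory that never reaches $0$.*

A positive decreasing sequence solves (2) exactly when

$$
t_{k-1}=t_k+\Big(\frac{t_k^p}{t_k-t_{k+1}}\Big)^{1/\beta}.\tag{19}
$$

Put $\gamma=(p-1)/\beta\in(0,1)$. If $0<t_k\le1$ and $0\le t_{k+1}\le t_k/2$, then (19) gives

$$
2t_k\le t_{k-1}\le(1+2^{1/\beta})\,t_k^\gamma.\tag{20}
$$

For each $K$, run (19) backward from $t_{K+1}=0$ and $t_K=s>0$. The resulting $t_0$ is continuous in $s$ and at least $s$. By (20), it tends to $0$ with $s$. We can therefore choose $s$ so that $t_0=1$.

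Then (20) holds for $0\le k\le K$. It confines each fixed $t_k$, $k\ge-1$, to a compact subset of $(0,\infty)$ that does not depend on $K\geq k$. A diagonal limit as $K\to\infty$ gives a positive trajectory with $t_k\le2^{-k}$ for $k\geq0$. By Corollary 3 its factor is $0$. Thus the exceptional null sets in Theorems 1 and 2 cannot be omitted.

## VII. Conclusion

For $1<\alpha<3$, the best convergence factor that scalar FOGM can reach on a set of positive measure is exactly $(\alpha-1)/2$. The value is the same for unimodal functions with arbitrary predetermined step sizes and for convex unimodal functions with Lipschitz continuous gradient and a constant step size. From order three onward, convergence occurs only on null sets.

The optimal function is specially constructed, and the set of initial pairs obtained for it is small. It remains open whether a convex function can attain the optimal factor from almost every initial pair. We have also not decided whether the bound $(1-\alpha)/2$ is sharp for $\alpha<1$ when the gradient is not Lipschitz continuous.
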